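# The Exact Maximum Parameter Dimension for Accurate Estimation with Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Blum, Kaplan and Lu showed that quantized data have a singular Fisher information matrix, and cannot identify a vector parameter, once the parameter dimension exceeds a count called the inestimable dimension for quantized data (IDQD). Their condition is sufficient but not necessary. This paper replaces it with a necessary and sufficient one. A quantity called the exact IDQD is defined from the unquantized model and the numbers of quantization levels. It never exceeds the IDQD and can be exponentially smaller. For every continuously differentiable model, with arbitrary dependence among the observations, it equals the largest rank of the Fisher information matrix over all quantizers that act on sufficiently many independent snapshots. A necessary and sufficient condition is also given for the existence of quantizers that identify the parameter, with nonsingular information, throughout a compact convex set. For independent observations, and for Gaussian observations with any fixed correlation pattern, a single snapshot attains the exact IDQD.

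**Index Terms**—Distributed parameter estimation, quantization, dependent observations, Fisher information matrix, identifiability.

## I. Introduction

Sensor networks and low-resolution receivers estimate parameters from data that are quantized separately at several locations. In the system studied here, an observation whose law depends on $\theta\in\Theta\subseteq\mathbb R^D$ is divided into subvectors $x_1,\dots,x_L$. The $l$-th subvector is converted to one of $R_l\ge2$ symbols, and a fusion center receives the $L$ symbols. As in [1], the system is judged by two criteria.

**Definition 1 (Information-Regularity Condition).** This condition holds at $\theta$ when the Fisher information matrix (FIM) of the received symbols has rank $D$.

**Definition 2 (Identifiability Condition).** Two parameter points are *observationally equivalent* when they give the received symbols the same law. A subset of $\Theta$ is *identifiable* when no two distinct points of it are observationally equivalent.

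Zhang, Blum, Kaplan and Lu [1] group the subvectors into mutually independent sensors $\mathcal L_1,\dots,\mathcal L_N$ and define the IDQD

$$\lambda=\sum_{j=1}^N\Big(\prod_{l\in\mathcal L_j}R_l-1\Big).\tag{1}$$

Their main result is that both criteria fail, for all quantizers, when $D>\lambda$. They also note that $D\le\lambda$ guarantees nothing. This leaves open whether any choice of quantizers works for a given model and given numbers of levels, which is the question addressed here.

### A. Summary of Results

1) We define the exact IDQD $\Lambda(\theta)\le\lambda$. For every continuously differentiable model, no quantizers give the FIM a rank above $\Lambda(\theta)$, and some quantizers acting on several snapshots attain this rank (Theorem 1).

2) Where $D>\Lambda(\theta)$, the parameter is generically nonidentifiable. Under the hypotheses of [1] alone, $\lambda$ can be replaced by a count $\lambda_{\mathcal C}\le\lambda$ of dependent subsets (Theorem 2). This contains Theorems 1, 2 and 4 of [1].

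3) For models with a fixed dependence pattern, we characterize when both criteria can be met throughout a compact convex set. If the marginal laws depend on linear functions of $\theta$, the condition is $\Lambda=D$ (Theorem 3).

4) Multiple snapshots cannot be avoided in general. For fixed $L\ge2$, a fixed dependence pattern and dithered quantizers, the number needed in the worst case has order $\log D$ (Proposition 1).

5) One snapshot suffices for independent subvectors (Theorem 4) and for Gaussian models (Theorem 5). For example, with twenty one-bit quantizers whose Gaussian noise is correlated only between neighbors, the bound of [1] is $1{,}048{,}575$, while the true maximum dimension is $210$.

### B. Related Work

The closest work is [1], which also lowers $\lambda$ for independent subvectors and for identical sensors with identical quantizers. We know of no later improvement or converse. For a fixed experiment, the relation between rank and local identifiability is classical [2], and it was recently developed for multi-threshold samplers in [3]. The bounds in [4] concern the trace of the FIM for independent samples. Separate quantization of blocks of dependent observations is the standard setting of multiterminal inference [5]. Related problems are fusion with few real-valued messages [6] and non-interactive simulation from one known source [7].

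Counting dependent subsets comes from the theory of marginal independence. Drton and Richardson [8, Cor. 11] showed that the dimension of a binary bidirected graph model is its number of connected sets; see [10], [11] for extensions. The coordinates in (6) below are the log-mean linear interactions of [9], [10]. The count $\lambda_{\mathcal C}$ is therefore an adaptation of that work. What is new here is the formula for $\Lambda$ and the proofs that separate quantizers, applied to a *prescribed* model, attain it both locally and globally. Other classical tools are credited where they are used.

### C. Notation and Organization

We write $[k]=\{1,\dots,k\}$, $x_S=(x_l)_{l\in S}$, and $P_S^\theta$ for the law of $x_S$. For functions $f_l$, we write $f_T=\prod_{l\in T}f_l$, with $f_\emptyset=1$. A *rectangle* is a product of measurable sets, and all functions of observations are measurable. A subvector is *degenerate* at $\theta$ if all its events have probability 0 or 1.

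Section II defines the exact IDQD. Sections III and IV treat the two criteria, Section V treats a single snapshot, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Exact Inestimable Dimension for Quantized Data

Let $\Theta$ be open and nonempty. If it only has nonempty interior, as in [1], we pass to the interior. The subvectors take values in arbitrary measurable spaces and have joint law $P^\theta$.

The system observes $n$ independent copies $x^{(1)},\dots,x^{(n)}$, called *snapshots*. Quantizer $l$ sees the snapshots of $x_l$ and emits a single symbol $u_l\in[R_l]$. For every $n$, this is a system of the form studied in [1], with the same $\lambda$.

A *design* is a choice of $L$ deterministic quantizers. In a *dithered design*, each quantizer may also use its own independent randomness. Let $q(\theta)$ be the vector of probabilities of $u=(u_1,\dots,u_L)$.

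**Definition 3 (Linked Set).** A nonempty $S\subseteq[L]$ is *linked* at $\theta$ if there is no nonempty $A\subsetneq S$ for which $x_A$ and $x_{S\setminus A}$ are independent under $P^\theta$.

Let $\mathcal C$ be the family of sets that are linked at some $\theta$, and put

$$r_S=\prod_{l\in S}(R_l-1),\qquad\lambda_{\mathcal C}=\sum_{S\in\mathcal C}r_S.\tag{2}$$

A linked set lies within one sensor, and (1) is the sum of $r_S$ over all nonempty sets that lie within one sensor. Hence $\lambda_{\mathcal C}\le\lambda$, with equality only if all those sets belong to $\mathcal C$.

**Assumption 1.** The map $\theta\mapsto P^\theta$ is continuously differentiable in total variation norm.

If $P^\theta(E)=0$, then $\theta$ minimizes this probability, so its gradient vanishes. Hence there is an integrable score $z(x)\in\mathbb R^D$ with $\nabla\mathbb E_\theta h=\mathbb E_\theta[hz]$ for all bounded $h$.

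Fix $\theta$ and a nonempty $S$. The common refinement of two partitions of $S$ into mutually independent groups is again such a partition. There is thus a finest one, $B_1,\dots,B_k$, and its *blocks* $B_i$ are linked. Define

$$z_S=\sum_{I\subseteq[k]}(-1)^{k-|I|}\,\mathbb E_\theta\big[z\mid (x_{B_i})_{i\in I}\big].\tag{3}$$

This is the top term of a Hoeffding decomposition [12], and it integrates to zero over each block. Let $V_S(\theta)$ be the smallest linear subspace that contains $z_S$ almost surely.

If $S$ is linked, then $z_S$ is the score of $x_S$. In that case $V_S$ is spanned by the vectors $\nabla P_S^\theta(E)$ for rectangles $E$. It is also the range of the FIM of the unquantized $x_S$, when that matrix exists.

**Definition 4 (Exact IDQD).** With $W$ ranging over the linear subspaces of $\mathbb R^D$,

$$\Lambda(\theta)=\min_W\Big\{\dim W+\sum_{S:\,V_S(\theta)\not\subseteq W}r_S\Big\}.\tag{4}$$

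This quantity depends on neither $n$ nor the quantization regions. Taking $W=\mathbb R^D$ shows that $\Lambda(\theta)\le D$.

## III. Exact IDQD and Information-Regularity Condition

The FIM of the received symbols is

$$J(\theta)=\sum_{u:\,q_u>0}\frac{\nabla q_u\,\nabla q_u^T}{q_u}.\tag{5}$$

Since $\nabla q_u=0$ wherever $q_u=0$, the rank of $J$ equals the rank of the Jacobian of $q$.

We first change coordinates. A *pair* $(S,\mathbf a)$ consists of a nonempty $S\subseteq[L]$ and a vector $\mathbf a\in\prod_{l\in S}[R_l-1]$. Each $S$ occurs in $r_S$ pairs. A *family* consists of bounded functions $f_{l,a}$ of the snapshots of $x_l$, for $l\in[L]$ and $a\in[R_l-1]$. It is *positive* if each function has a positive infimum. Define

$$m_{S,\mathbf a}=\mathbb E_\theta\prod_{l\in S}f_{l,a_l},\qquad \ell_{S,\mathbf a}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\ln m_{T,\mathbf a_T},\tag{6}$$

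where $m_\emptyset=1$ and $\ell$ is defined for positive families.

Call two vector functions of $\theta$ *equivalent* if each is a smooth function of the other. Equivalent functions have the same fibers and, where differentiable, the same Jacobian rank.

**Lemma 1.** The following hold for each fixed $n$, without Assumption 1.

(a) For every family, some dithered design has $q$ equivalent to $m$.

(b) For every dithered design, some positive family has $m$ equivalent to $q$.

(c) For a positive family, $\ell$ is equivalent to $m$. Moreover, $\ell_{S,\mathbf a}(\theta)=0$ if $S$ is not linked at $\theta$, or if $f_{l,a_l}\equiv1$ for some $l\in S$.

*Proof:* See Appendix A.

The next lemma is the key step. It determines which directions each coordinate can measure.

**Lemma 2.** Under Assumption 1, for every $n\ge1$, the vectors $\nabla\ell_{S,\mathbf a}(\theta)$ obtained from all positive families span exactly $V_S(\theta)$. In particular, $V_S=\{0\}$ for $S\notin\mathcal C$.

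*Proof:* See Appendix B.

**Lemma 3.** Let Assumption 1 hold and let $K\subset\Theta$ be compact. The functions $q$ and $\nabla q$ of any dithered design can be approximated uniformly on $K$ by those of deterministic designs

(a) with the same $n$, if every $x_l$ has a nonatomic law at every $\theta\in K$;

(b) with larger $n$, if no $x_l$ is degenerate at any $\theta\in K$.

*Proof:* See Appendix C.

We also use a classical result on independent transversals.

**Lemma 4 (Rado [13], Perfect [14]).** For subspaces $U_1,\dots,U_p$ of $\mathbb R^D$, the largest rank of a system of vectors $v_i\in U_i$ is $\min_{I\subseteq[p]}\{\dim\sum_{i\in I}U_i+p-|I|\}$.

Take one copy of $V_S$ for each pair. Lemma 4 then shows that $\Lambda(\theta)$ is the largest rank of a system of vectors $v_{S,\mathbf a}\in V_S(\theta)$.

**Theorem 1.** Let Assumption 1 hold and let $\theta\in\Theta$.

(a) For every $n$ and every dithered design,
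$$\operatorname{rank}J(\theta)\le\Lambda(\theta)\le\lambda_{\mathcal C}\le\lambda.$$

(b) For all sufficiently large $n$, some design has $\operatorname{rank}J(\theta)=\Lambda(\theta)$. Any $n\ge\Lambda(\theta)$ suffices if dithering is allowed, or if every $x_l$ has a nonatomic law at $\theta$.

Consequently, the FIM at $\theta$ is singular for all $n$ and all designs **if and only if** $D>\Lambda(\theta)$.

*Proof:* See Appendix D.

Thus each set $S$ supplies $r_S$ measurement directions, which can be chosen within $V_S$. The same quantizers serve many overlapping sets, but this causes no loss of rank.

## IV. Exact IDQD and Identifiability Condition

### A. Identifiability of the Vector Parameter Space

**Theorem 2.** Fix any $n$ and any dithered design.

(a) Suppose $D>\lambda_{\mathcal C}$. Without Assumption 1, the FIM is singular wherever $q$ is differentiable. If $q$ is continuous, every closed ball in $\Theta$ contains a compact set of observationally equivalent points whose topological dimension is at least $D-\lambda_{\mathcal C}$.

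(b) Under Assumption 1, every $\theta$ in an open dense subset of $\Theta$ lies on a $C^1$ manifold of observationally equivalent points whose dimension is at least $D-\Lambda(\theta)$.

*Proof:* See Appendix E.

Conversely, if $\Lambda(\theta)=D$, then Theorem 1 and the inverse function theorem give a design under which a neighborhood of $\theta$ is identifiable. We now ask for one design that works on a large set.

**Assumption 2.** At every $\theta$, every set in $\mathcal C$ is linked and no subvector is degenerate.

From now on, $K\subset\Theta$ is compact and convex with nonempty interior. The $C^1(K)$ norm is the supremum norm of a function and its gradient. An *embedding* is an injective $C^1$ map on $K$ whose Jacobian has rank $D$ everywhere. Both criteria hold throughout $K$ exactly when $q$ is an embedding.

Let $\mathcal P_S$ be the algebra of polynomials in the functions $\theta\mapsto P_S^\theta(E)$, where $E$ ranges over rectangles. Let $\mathcal A_S$ be its closure in $C^1(K)$.

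**Lemma 5.** Under Assumptions 1 and 2, let $g_{S,\mathbf a}\in\mathcal A_S$ be given for all pairs with $S\in\mathcal C$. Then $g$ can be approximated in $C^1(K)$ by maps that are each equivalent to the $q$ of a dithered design.

*Proof:* See Appendix F.

The resulting criterion becomes explicit when each group of subvectors observes a linear function of the parameter.

**Assumption 3.** For each $S\in\mathcal C$, the space $V_S$ does not depend on $\theta$, and $P_S^\theta=P_S^{\theta'}$ if and only if $\theta-\theta'\perp V_S$.

This holds, for instance, if each $x_l$ alone identifies $\theta$ with a nonsingular FIM. In that case $\Lambda=\min\{D,\lambda_{\mathcal C}\}$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and allow any number of snapshots.

(a) Some design makes $q$ an embedding of $K$ if and only if there are functions $g_{S,\mathbf a}\in\mathcal A_S$, one for each pair with $S\in\mathcal C$, that together form an embedding of $K$.

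(b) Suppose Assumption 3 also holds, so that $\Lambda$ is constant. If $\Lambda=D$, some design makes $K$ identifiable and the FIM nonsingular throughout $K$. If $\Lambda<D$, no design makes $K$ identifiable.

*Proof:* See Appendix G.

### B. Remarks on the Number of Snapshots

Theorem 1(b) cannot hold for all models with a fixed $n$. The next result gives the correct order of growth for a fixed number of quantizers.

**Proposition 1.**

(a) Under Assumption 1, if every set in $\mathcal C$ is linked at $\theta$, then some dithered design with $n\le8^L(3+\log_2D)$ attains rank $\Lambda(\theta)$.

(b) For every $R\ge2$, there is a model with $L=2$, $R_1=R_2=R$ and $\Lambda\equiv D=R^2-1$ in which every dithered design with $n<\frac12\log_2(D+1)$ has a singular FIM everywhere.

*Proof:* See Appendix H.

## V. Exact IDQD with Additional Assumptions

For two common classes of models, deterministic quantizers attain the exact IDQD from a single snapshot.

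### A. Independent Observation Subvectors

**Theorem 4.** Let Assumption 1 hold, and let $x_1,\dots,x_L$ be independent for all $\theta$. For each $\theta$, the largest rank of $J(\theta)$ over designs with $n=1$ is

$$\Lambda(\theta)=\min_{A\subseteq[L]}\Big\{\dim\sum_{l\in A}V_{\{l\}}(\theta)+\sum_{l\notin A}(R_l-1)\Big\}.$$

*Proof:* See Appendix I.

The term $A=\emptyset$ is the refined IDQD of [1, Thm. 4]. The theorem covers every system of independent sensors with one vector quantizer each, including sensors with discrete observations.

### B. Jointly Gaussian Observation Subvectors

**Assumption 4.** We have $x\sim\mathcal N(\mu(\theta),\Sigma(\theta))$, where $\mu$ and $\Sigma$ are $C^1$ and $\Sigma$ is positive definite. The graph $\mathcal G$ that joins $l\ne l'$ when the block $\Sigma_{ll'}$ is nonzero does not depend on $\theta$.

Assumptions 1 and 2 then hold, and $\mathcal C$ consists of the connected vertex sets of $\mathcal G$. For connected $S$, the score of $x_S$ vanishes in a direction exactly when the derivatives of its mean and covariance vanish in that direction. Hence $V_S$ is spanned by the gradients of the entries of $\mu_S$ and $\Sigma_{SS}$.

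**Lemma 6.** Fix $\Sigma$, take $n=1$, and regard the moments in (6) as functions of the mean $\mu$ on a cube $\Omega=[-\rho,\rho]^d$. Let a smooth function $c_{S,\mathbf a}(\mu_S)$ be given for each pair with $S$ connected. For every $\varepsilon>0$, some family satisfies $\|m_{S,\mathbf a}-c_{S,\mathbf a}\|_{C^2(\Omega)}<\varepsilon$ for all these pairs simultaneously.

*Proof:* See Appendix J.

**Theorem 5.** Let Assumption 4 hold.

(a) For each $\theta$, the largest rank of $J(\theta)$ over designs with $n=1$ is $\Lambda(\theta)$.

(b) Suppose $\mu=H\theta$ and $\Sigma$ is constant. Some design with $n=1$ makes $K$ identifiable if and only if $\Lambda=D$. In that case, the design can also be chosen to have a nonsingular FIM throughout $K$.

*Proof:* See Appendix K.

In the following examples, $n=1$, all quantizers are binary, $K$ is any closed ball, and $e_0,e_1,\dots$ are independent standard Gaussian vectors in $\mathbb R^D$.

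*Example 1:* Let $x_l=\theta+e_l+e_{l+1}$. The subvectors cannot be divided into independent sensors, so $\lambda=2^L-1$ and none of the refinements in [1] applies. The connected sets are the intervals. By Theorem 5, $K$ can be made identifiable if and only if $D\le L(L+1)/2$.

*Example 2:* Let $x_l=\theta+e_0+e_l$. Every nonempty set is connected, so $K$ can be made identifiable if and only if $D\le2^L-1$. Ten separate one-bit quantizers can therefore identify 1023 parameters. Without the common noise $e_0$, they can identify only ten.

## VI. Conclusion

The exact IDQD is the largest FIM rank that separate quantizers can attain for a given model. It turns the sufficient condition of [1] into a necessary and sufficient one. Under Assumptions 1–3, it also decides identifiability on every compact convex set with nonempty interior.

The results concern rank and identifiability, and they do not control the size of the Cramér–Rao bound. The quantization regions may be complicated, and the global designs depend on $K$. For dependent non-Gaussian observations with $n=1$, we obtain only an upper bound, which Proposition 1 shows can be strict.

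## Appendix A: Proof of Lemma 1

Let $Q_{l,a}$ be the conditional probability of $u_l=a$ given the input of quantizer $l$. Suppose $f_{l,a}=\alpha Q_{l,a}+\beta$ with $\alpha\ne0$. The outputs are conditionally independent given the data, so

$$m_{S,\mathbf a}=\mathbb E\prod_{l\in S}\big(\alpha\mathbf 1\{u_l=a_l\}+\beta\big).$$

These products, together with the constant 1, form a basis for the functions of $u$. Hence $m$ and $q$ are affine functions of each other.

For (a), take $Q_{l,a}=\delta(f_{l,a}+C)$ for $a<R_l$, with $C$ large and then $\delta>0$ small. For (b), take $f_{l,a}=1+Q_{l,a}$.

For (c), Möbius inversion gives $\ln m_{S,\mathbf a}=\sum_{\emptyset\ne T\subseteq S}\ell_{T,\mathbf a_T}$, which proves the equivalence. The alternating sum in (6) annihilates any function of $T$ that ignores some element of $S$. If $f_{l,a_l}\equiv1$, then $\ln m_T$ is such a function. If $x_A$ and $x_{S\setminus A}$ are independent, then $\ln m_T=\ln m_{T\cap A}+\ln m_{T\setminus A}$ is a sum of two such functions. ∎

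## Appendix B: Proof of Lemma 2

Write $f_l=f_{l,a_l}$, and let $B_1,\dots,B_k$ be the blocks of $S$ at $\theta$. For a block $B$, put

$$\phi_B=\sum_{T\subseteq B}(-1)^{|B\setminus T|}\frac{f_T}{\mathbb Ef_T}.$$

This function has mean zero. Differentiating (6) and using the independence of the blocks gives

$$\nabla\ell_{S,\mathbf a}=\sum_{t=1}^n\mathbb E\Big[z(x^{(t)})\prod_i\phi_{B_i}\Big]=\sum_{t=1}^n\mathbb E\Big[z_S(x^{(t)})\prod_i\phi_{B_i}\Big].\tag{7}$$

For the second equality, first replace $z$ by $\mathbb E[z\mid x_S]$. Every other term of (3) omits some block $B_i$, and it contributes zero because $\mathbb E\phi_{B_i}=0$. Thus $\nabla\ell_{S,\mathbf a}\in V_S$ for every $n$.

It remains to prove that these gradients span $V_S$ when $n=1$, since further snapshots can be ignored.

*Claim.* If $B$ is linked, $s(x_B)$ is integrable, and $\mathbb E[s\phi_B]=0$ for all positive families, then $s$ is almost surely constant.

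For each split of $B$ into two nonempty parts, some pair of rectangles witnesses their dependence. We can therefore choose finite partitions of the spaces of the $x_l$ whose cell indices are still linked. This remains true under refinement.

Take each $f_l$ constant on the cells, and regard its values as a group of indeterminates. Then $M_T=\mathbb Ef_T$ and $\dot M_T=\mathbb E[sf_T]$ are multilinear forms in the groups $l\in T$, and $M_T\ne0$.

The polynomial $M_B$ is irreducible. To see this, note that factors of a multihomogeneous polynomial are multihomogeneous. A nontrivial factorization would therefore have one factor in the groups of some nonempty $A\subsetneq B$ and the other in the remaining groups. Setting either set of indeterminates equal to 1 would give $M_B=M_AM_{B\setminus A}$, contrary to the choice of partitions.

By hypothesis, $\sum_T(-1)^{|B\setminus T|}\dot M_T/M_T$ vanishes on the positive orthant, so it vanishes as a rational function. Clearing denominators shows that $M_B$ divides $\dot M_B\prod_{T\subsetneq B}M_T$. Each $M_T$ in this product is nonzero and has smaller degree than $M_B$, so $M_B$ divides $\dot M_B$. Comparing degrees and evaluating at $f_l\equiv1$ gives $\dot M_B=(\mathbb Es)M_B$.

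Hence $s-\mathbb Es$ integrates to zero over every product of cells. By refining the partitions, it integrates to zero over every rectangle. The claim follows.

Now let $v$ be orthogonal to all the gradients, and put $s=v^Tz_S$. By (7), $\mathbb E[s\prod_i\phi_{B_i}]=0$ for all positive families. Fix $\phi_{B_2},\dots,\phi_{B_k}$, and integrate $s\prod_{i\ge2}\phi_{B_i}$ over those blocks. The resulting function of $x_{B_1}$ is constant by the claim. Its mean is zero because $z_S$ integrates to zero over $B_1$, so it vanishes.

We may therefore replace $\phi_{B_1}$ by any bounded function of $x_{B_1}$ and keep the expectation zero. Repeating this for each block shows that $s$ integrates to zero over every rectangle. Thus $s=0$ almost surely, which means $v\perp V_S$.

Finally, if $S\notin\mathcal C$, then $\ell_{S,\mathbf a}\equiv0$ on $\Theta$ by Lemma 1(c), so $V_S=\{0\}$. ∎

## Appendix C: Proof of Lemma 3

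(a) We use the theorem of Dvoretzky, Wald and Wolfowitz [15]. Given finitely many finite nonatomic signed measures $\nu$ and functions $Q_1,\dots,Q_R\ge0$ with sum 1, there is a measurable partition $I_1,\dots,I_R$ such that $\nu(I_a)=\int Q_a\,d\nu$ for all $a$ and all these $\nu$.

Fix a finite set $F\subseteq K$ and a quantizer $l$, and let $X_l$ be its input. Consider the measures

$$E\mapsto\Pr\nolimits_\theta\big(X_l\in E,\ (u_{l'})_{l'\ne l}=s\big)$$

and their partial derivatives in $\theta$, for all $s$ and all $\theta\in F$. Each is absolutely continuous with respect to $(P_l^\theta)^{\otimes n}$, so each is nonatomic. The theorem makes quantizer $l$ deterministic without changing $q$ or $\nabla q$ on $F$. Do this for each $l$ in turn.

Every output probability has the form $\int h\,d(P^\theta)^{\otimes n}$ with $0\le h\le1$. By Assumption 1, these functions and their gradients are equicontinuous on $K$. Taking $F$ to be a sufficiently fine net proves (a).

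(b) Round each $Q_{l,a}$ with $a<R_l$ down to a multiple of $2^{-b}$. This changes $q$ and $\nabla q$ by $O(2^{-b})$ on $K$, and each quantizer now needs only $b$ fair bits. We generate them by von Neumann's method [16].

By compactness, there is an integer-valued function $y_l(x_l)$ with finite range such that two independent copies of it differ with probability $p_l(\theta)\ge p_0>0$ on $K$. For each bit of each quantizer, reserve $k$ fresh pairs of snapshots. The first pair with unequal values of $y_l$ gives a bit, according to which value is larger. This bit is fair for every $\theta$. If any of its bits is unavailable, the quantizer outputs 1.

Quantizer $l$ obtains all its bits with probability $\sigma_l=(1-(1-p_l)^k)^b$. As $k\to\infty$, we have $\sigma_l\to1$ and $\nabla\sigma_l\to0$ uniformly on $K$. The output law is

$$\sum_{A\subseteq[L]}q^A\prod_{l\in A}\sigma_l\prod_{l\notin A}(1-\sigma_l),$$

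where $q^A$ is the law of the rounded design with the outputs outside $A$ set to 1. The $q^A$ do not depend on $k$. Hence the output law and its gradient converge uniformly on $K$ to those of $q^{[L]}$. ∎

## Appendix D: Proof of Theorem 1

(a) By Lemma 1, $\operatorname{rank}J$ is the rank of the system $(\nabla\ell_{S,\mathbf a})$ for some positive family. By Lemmas 2 and 4, this rank is at most $\Lambda$. Taking $W=\{0\}$ in (4) and using Lemma 2 gives $\Lambda\le\lambda_{\mathcal C}$.

(b) We may assume $\Lambda\ge1$. Let $\mathcal Y$ be the set of arrays $(\nabla\ell_{S,\mathbf a}(\theta))$ obtained from positive families with $n=1$. We first show that

$$\operatorname{span}\mathcal Y=\bigoplus_{(S,\mathbf a)}V_S.\tag{8}$$

Lemma 2 gives the inclusion of the left side in the right. For the reverse inclusion, use induction on $|S|$. Fix $(S,\mathbf a)$, and set $f_{l,a}\equiv1$ unless $l\in S$ and $a=a_l$. By Lemma 1(c), the resulting array vanishes outside the pairs $(T,\mathbf a_T)$ with $T\subseteq S$. Its entries with $T\subsetneq S$ can be subtracted within $\operatorname{span}\mathcal Y$, by the induction hypothesis. As the family varies, the remaining entry spans $V_S$ by Lemma 2. This proves (8).

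Regard arrays as matrices with $D$ rows. By (8) and Lemma 4, some $\Lambda\times\Lambda$ minor $\Delta$ is not identically zero on $\operatorname{span}\mathcal Y$. Let $\tilde\Delta$ be the symmetric multilinear form with $\tilde\Delta(Y,\dots,Y)=\Delta(Y)$. By multilinearity, there are $Y_1,\dots,Y_\Lambda\in\mathcal Y$ with $\tilde\Delta(Y_1,\dots,Y_\Lambda)\ne0$. The polarization identity

$$\Lambda!\,\tilde\Delta(Y_1,\dots,Y_\Lambda)=\sum_{I\subseteq[\Lambda]}(-1)^{\Lambda-|I|}\Delta\Big(\sum_{t\in I}Y_t\Big)$$

shows that $\sum_{t\in I}Y_t$ has rank $\Lambda$ for some $I$.

Let $f^t$ be a family that produces $Y_t$, and put $f_{l,a}=\prod_{t\in I}f^t_{l,a}(x_l^{(t)})$. Moments multiply over independent snapshots, so the coordinates $\ell$ add. The array of $f$ is therefore $\sum_{t\in I}Y_t$. Lemma 1 gives a dithered design of rank $\Lambda$ that uses at most $\Lambda$ snapshots.

Small perturbations cannot lower the rank of a matrix, so Lemma 3 with $K=\{\theta\}$ removes the dither when no subvector is degenerate. If $x_l$ is degenerate at $\theta$, then $\{l\}$ is a block of every $S\ni l$, and conditioning on $x_l$ has no effect. The terms of (3) then cancel, so $V_S=\{0\}$. Such a subvector can be given a constant quantizer and deleted beforehand without changing $\Lambda$. ∎

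## Appendix E: Proof of Theorem 2

(a) By Lemma 1, $q$ is equivalent to $(\ell_{S,\mathbf a})_{S\in\mathcal C}$, which takes values in $\mathbb R^{\lambda_{\mathcal C}}$. This proves the statement about the FIM.

Hurewicz's theorem [17, Thm. VI 7] states that if a continuous map $X\to Y$ of compact metric spaces has all fibers of dimension at most $k$, then $\dim X\le\dim Y+k$. Apply it to the closed ball and its image in $\mathbb R^{\lambda_{\mathcal C}}$. Some fiber must have dimension at least $D-\lambda_{\mathcal C}$.

(b) The Jacobian rank of $q$ is lower semicontinuous and takes finitely many values, so it is locally constant on an open dense set. On that set, the constant rank theorem shows that the fibers are locally $C^1$ manifolds of dimension $D-\operatorname{rank}J(\theta)\ge D-\Lambda(\theta)$. ∎

## Appendix F: Proof of Lemma 5

A *pure tuple* for $S$ consists of bounded functions $h_l$, $l\in S$, each of finitely many snapshots of $x_l$, such that $\mathbb E_\theta h_T=0$ for all $\theta$ and all nonempty $T\subsetneq S$. Its *value* is the function $\theta\mapsto\mathbb E_\theta h_S$.

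*Step 1: If $S$ is linked at $\theta_0$, some pure tuple on at most $4^L/2$ snapshots has a value in $\mathcal P_S$ that is nonzero at $\theta_0$.*

For a singleton, use the constant 1. Otherwise, fix a nonempty $A\subsetneq S$. There are indicators $\chi_l(x_l)$ with $\mathbb E\chi_S\ne\mathbb E\chi_A\,\mathbb E\chi_{S\setminus A}$ at $\theta_0$. Their joint cumulants $\kappa_U\in\mathcal P_S$ satisfy

$$\mathbb E\chi_T=\sum_\pi\prod_{U\in\pi}\kappa_U,$$

where $\pi$ ranges over the partitions of $T$. Hence $\kappa_U(\theta_0)\ne0$ for some $U\subseteq S$ that meets both $A$ and $S\setminus A$.

We use a real variant of Good's formula for cumulants [18]. Reserve one snapshot for each $\sigma\in\{-1,1\}^U$ with $\prod_l\sigma_l=1$, and put

$$h_l^A=\sum_\sigma\sigma_l\,\chi_l(x_l^{(\sigma)})\quad(l\in U),\qquad h_l^A=1\quad(l\in S\setminus U).$$

Cumulants are multilinear and additive over independent vectors. For nonempty $T\subseteq U$, the joint cumulant of $(h_l^A)_{l\in T}$ is therefore $\kappa_T\sum_\sigma\prod_{l\in T}\sigma_l$, which vanishes unless $T=U$. It follows that, for every $\theta$,

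$$\mathbb E\prod_{l\in A}h_l^A=0,\qquad\mathbb E\prod_{l\in S}h_l^A=2^{|U|-1}\kappa_U.$$

Use disjoint snapshots for different $A$, and put $h_l=\prod_Ah_l^A$. This tuple is pure, its value is nonzero at $\theta_0$, and it uses at most $2^L2^{L-1}$ snapshots.

*Step 2: For $S\in\mathcal C$, every function in $\mathcal A_S$ is a $C^1(K)$ limit of values of pure tuples.*

Scaling one function of a pure tuple scales its value. If $h$ and $h'$ are pure tuples on disjoint snapshots, then

$$\mathbb E\prod_{l\in T}(h_l+h_l')=\sum_{A\subseteq T}\mathbb Eh_A\,\mathbb Eh'_{T\setminus A}.$$

Thus $h+h'$ is pure, and the values add. Multiplying each $h_l$ by $\mathbf 1\{x_l\in E_l\}$, evaluated on one fresh snapshot, preserves purity and multiplies the value by $P_S^\theta(\prod_lE_l)$. The values that lie in $\mathcal P_S$ therefore form an ideal of $\mathcal P_S$.

By Step 1 and compactness, this ideal contains a finite sum of squares $c$ that is positive on $K$. The closed algebra $\mathcal A_S$ contains $1/c$, because $1/t$ is a $C^1$ limit of polynomials on any compact positive interval. Given $g\in\mathcal A_S$, choose $p_k\in\mathcal P_S$ with $p_k\to g/c$. Then $cp_k$ belongs to the ideal and converges to $g$.

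*Step 3: Assembly.*

For each pair with $S\in\mathcal C$, choose a pure tuple $h^{S,\mathbf a}$ whose value $c_{S,\mathbf a}$ approximates $g_{S,\mathbf a}$. Use disjoint snapshots for different pairs. For $l\in S$, put $F^S_{l,a}=\sum_{\mathbf a:\,a_l=a}h_l^{S,\mathbf a}$. Expanding the product and using purity gives

$$\mathbb E\prod_{l\in T}F^S_{l,a_l}=\begin{cases}0,&\emptyset\ne T\subsetneq S,\\c_{S,\mathbf a},&T=S.\end{cases}\tag{9}$$

Define $f_{l,a}=\sum_{S\in\mathcal C:\,l\in S}F^S_{l,a}$. In the expansion of $\mathbb E\prod_{l\in U}f_{l,a_l}$, each $l\in U$ selects a set $S\ni l$, and the expectation factors over the selected sets. By (9), a term vanishes unless each selected set is selected by all its members. With $c_{S,\mathbf a}=0$ for $S\notin\mathcal C$, we obtain

$$m_{U,\mathbf a}=\sum_{\pi}\prod_{S\in\pi}c_{S,\mathbf a_S},\tag{10}$$

where $\pi$ ranges over the partitions of $U$.

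The right side of (10) is $c_{U,\mathbf a}$ plus a polynomial in coordinates indexed by smaller sets. Thus $m$ and $c$ are polynomial functions of each other. Lemma 1(a) supplies the dithered design. ∎

## Appendix G: Proof of Theorem 3

We first check that embeddings form an open set in $C^1(K)$. Let $g_k\to g$, where $g$ is an embedding. By compactness, $g_k$ has rank $D$ throughout $K$ for large $k$. Suppose that $g_k(\theta_k)=g_k(\theta_k')$ with $\theta_k\ne\theta_k'$ for infinitely many $k$. Along a subsequence, both points converge, and their limits agree because $g$ is injective. The unit vectors along $\theta_k-\theta_k'$ may also be assumed to converge to some $v$. Integrating the derivative of $g_k$ along the segments shows that the Jacobian of $g$ annihilates $v$ at the limit point, a contradiction.

(a) Sufficiency follows from Lemma 5, Lemma 3(b) and this openness.

For necessity, suppose $q$ is an embedding. By Lemma 1, so is $(\ell_{S,\mathbf a})_{S\in\mathcal C}$ for the family $f_{l,a}=1+Q_{l,a}$. We show that $\ell_{S,\mathbf a}\in\mathcal A_S$.

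The measures $(P_S^\theta)^{\otimes n}$ and their partial derivatives, for $\theta\in K$, form a compact set in total variation. Choose a finite $\varepsilon$-net $\nu_1,\dots,\nu_k$ of this set. Any event in the snapshots of $x_S$ can be approximated within $\varepsilon$, under $\sum_i|\nu_i|$, by a finite disjoint union of products of rectangles. The probability of such a union lies in $\mathcal P_S$. Letting $\varepsilon\to0$ shows that the probability of the event lies in $\mathcal A_S$.

Hence $m_{T,\mathbf a_T}\in\mathcal A_S$ for $T\subseteq S$. Polynomial approximation of the logarithm gives $\ell_{S,\mathbf a}\in\mathcal A_S$.

(b) If $\Lambda<D$, apply Theorem 2(b) in the interior of $K$.

If $\Lambda=D$, choose $v_{S,\mathbf a}\in V_S$ that span $\mathbb R^D$, using Lemma 4. The functions $v_{S,\mathbf a}^T\theta$ form an embedding. By (a), it suffices to show that $\theta\mapsto v^T\theta$ belongs to $\mathcal A_S$ for each nonzero $v\in V_S$.

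We use Nachbin's theorem [19]. Let $U$ be open in a Euclidean space. Suppose a subalgebra of $C^1(U)$ contains the constants, separates points, and contains a function with nonzero derivative for each given point and nonzero direction. Then it is dense for $C^1$ convergence on compact sets.

Let $\Pi$ be the orthogonal projection onto $V_S$. By Assumption 3, each function in $\mathcal P_S$ is a function of $\Pi\theta$ on the open set $\Pi\Theta\subseteq V_S$. Restricting to translates of $V_S$ shows that these functions are $C^1$. They separate points because rectangles determine $P_S^\theta$. They satisfy the derivative condition because their gradients span $V_S$. Nachbin's theorem therefore approximates $v^T\theta=v^T\Pi\theta$ in $C^1(K)$. ∎

## Appendix H: Proof of Proposition 1

(a) By Lemma 4, there are $\Lambda$ distinct pairs with linearly independent vectors $v_{S,\mathbf a}\in V_S$. Call these the selected pairs. Each $V_S$ involved is spanned by gradients of rectangle probabilities. Replacing the vectors one at a time, we may therefore assume that $v_{S,\mathbf a}=\nabla P_S^\theta(E_{S,\mathbf a})$ for rectangles $E_{S,\mathbf a}$.

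Put $b=1+\lceil\log_2D\rceil$. For each $S\in\mathcal C$, take the pure tuple from Step 1 of Appendix F, whose value $c$ satisfies $c(\theta)\ne0$. Make $2b$ copies $h^{i,0},h^{i,1}$, $i\in[b]$, on disjoint snapshots. For each word $\alpha\in\{0,1\}^b$, put $G_l^\alpha=\prod_ih_l^{i,\alpha_i}$. For nonempty $T\subseteq S$, purity shows that $\mathbb E\prod_{l\in T}G_l^{\alpha(l)}$ vanishes unless $T=S$ and all the words $\alpha(l)$ agree. In that case it equals $c^b$.

Since $2^b\ge2D$, we can assign two words of its own to each selected pair $(S,\mathbf a)$. For the first word, multiply the $G_l^\alpha$ by the indicators of the sides of $E_{S,\mathbf a}$, evaluated on one extra snapshot reserved for $S$. For the second, multiply one of the $G_l^\alpha$ by the constant $-P_S^\theta(E_{S,\mathbf a})$. Let $F^S_{l,a}$ be the sum of the resulting functions over the words whose pair has $a_l=a$.

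Then (9) holds with

$$c_{S,\mathbf a}(\theta')=c(\theta')^b\big(P_S^{\theta'}(E_{S,\mathbf a})-P_S^\theta(E_{S,\mathbf a})\big)$$

for the selected pairs, and with $c_{S,\mathbf a}=0$ for the others. The gradient of this function at $\theta$ is $c(\theta)^bv_{S,\mathbf a}$.

Use disjoint snapshots for different $S$. Then (10) and Lemma 1(a) give a dithered design of rank $\Lambda$. It uses at most $2^L(4^Lb+1)\le8^L(3+\log_2D)$ snapshots.

(b) Let $x_l=\theta+\beta\mathbf 1+e_l\in\mathbb R^D$ for $l=1,2$. Here $\beta$ is a fair bit, $e_1$ and $e_2$ are standard Gaussian, and the three are independent. All three nonempty sets are linked, and each has $V_S=\mathbb R^D$. Hence $\Lambda=D=R^2-1$.

Given the $n$ copies of $\beta$, the two outputs are independent. Thus $q$, viewed as an $R\times R$ matrix, has rank at most $2^n<R$. If $J$ were nonsingular somewhere, the image of $q$ would contain an open subset of the $(R^2-1)$-dimensional probability simplex. Every such subset contains an invertible matrix, which is a contradiction. ∎

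## Appendix I: Proof of Theorem 4

Only singletons are linked, so (4) reduces to the stated formula. Theorem 1(a) gives the upper bound.

For each $l$, choose a finite partition $\{E_{l,y}\}$ such that the vectors $w_{l,y}=\nabla P_l^\theta(E_{l,y})$ span $V_{\{l\}}$. Form the matrix whose columns are $\sum_yt_{l,y,a}w_{l,y}$, for $l\in[L]$ and $a\in[R_l-1]$. By Lemma 4, some $\Lambda\times\Lambda$ minor is nonzero for some real $t$.

The vector $t_{l,y}=(t_{l,y,a})_a$ enters the matrix through a term of rank at most one, with fixed left factor $w_{l,y}$. The minor is therefore affine in $t_{l,y}$. A nonzero affine function cannot vanish at the origin and at all the standard basis vectors. Hence we can move the $t_{l,y}$ to such points, one at a time, while keeping the minor nonzero.

Assign the cell $E_{l,y}$ to level $a$ if $t_{l,y}$ is the $a$-th basis vector, and to level $R_l$ if $t_{l,y}=0$. The columns become $\nabla\Pr(u_l=a)$, so this design has rank at least $\Lambda$. ∎

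## Appendix J: Proof of Lemma 6

In this appendix, convergence on a cube means uniform convergence of all derivatives in $\mu$. This topology is metrizable, and polynomials are dense in it. We use two standard Gaussian identities:

$$\mathbb E_\mu[xh]=(\mu+\Sigma\nabla_\mu)\mathbb E_\mu h,\tag{11}$$

$$\mathbb E_\mu\big[e^{\xi^Tx}h\big]=e^{\xi^T\mu+\xi^T\Sigma\xi/2}\,\mathbb E_{\mu+\Sigma\xi}h.\tag{12}$$

Iterating (11) shows that, for a fixed polynomial $p$ and polynomials $h^k$,

$$\mathbb E_\mu h^k\to0\quad\text{implies}\quad\mathbb E_\mu[ph^k]\to0.\tag{13}$$

Let $\mathcal N_S(\Omega)$ be the set of smooth functions $c(\mu_S)$ for which there are polynomials $h_l^k(x_l)$, $l\in S$, satisfying

$$\mathbb E_\mu h_S^k\to c,\qquad\mathbb E_\mu h_T^k\to0\quad(\emptyset\ne T\subsetneq S)$$

on $\Omega$. This set is closed by a diagonal argument, and it is stable under scaling.

It is also stable under addition. Let $h^k$ and $\tilde h^j$ be sequences for $c$ and $\tilde c$. For fixed $k$ and nonempty $T\subseteq S$, expanding the product and using (13) gives

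$$\mathbb E_\mu\prod_{l\in T}(h_l^k+\tilde h_l^j)\to\mathbb E_\mu h_T^k+\mathbf 1\{T=S\}\,\tilde c\qquad(j\to\infty).$$

A diagonal sequence then represents $c+\tilde c$.

*Step 1: For connected $S$ and every cube $\Omega$, the space $\mathcal N_S(\Omega)$ contains all smooth functions of $\mu_S$.*

We use induction on $|S|$. For a singleton, $h\mapsto\mathbb E_\mu h$ preserves the terms of highest degree. It is therefore a bijection on polynomials, and the statement follows by density.

For $|S|\ge2$, let $l$ be a leaf of a spanning tree of $S$. Then $S'=S\setminus\{l\}$ is connected and $\Sigma_{S'l}\ne0$. The set

$$\Xi=\{\xi:\|\Sigma_{S'l}\xi\|_\infty>2\rho\}$$

is nonempty and open. Fix $\xi\in\Xi$, a polynomial $p(\mu_{S'})$ and $\delta>0$.

The projection of $\Omega$ onto the coordinates of $S'$ is disjoint from its translate by $\Sigma_{S'l}\xi$. Hence some smooth function $c'$ satisfies, for all $\mu$ near $\Omega$,

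$$c'(\mu_{S'})=0,\qquad c'(\mu_{S'}+\Sigma_{S'l}\xi)=p(\mu_{S'})/\delta.$$

Apply the induction hypothesis to $c'$ on a cube that contains both $\Omega$ and $\Omega+\Sigma_{[L]l}\xi$. This gives tuples $h^k$ indexed by $S'$. Adjoin the function

$$h_l=\delta\exp\big(\xi^Tx_l-\tfrac12\xi^T\Sigma_{ll}\xi\big).$$

By (12), for every $T\subseteq S'$,

$$\mathbb E_\mu[h_lh_T^k]=\delta e^{\xi^T\mu_l}\,\mathbb E_{\mu+\Sigma_{[L]l}\xi}h_T^k.$$

As $k\to\infty$, the moment indexed by $S$ converges on $\Omega$ to $e^{\xi^T\mu_l}p(\mu_{S'})$. The moment indexed by $\{l\}$ equals $\delta e^{\xi^T\mu_l}$. All other nonempty moments converge to zero, including the one indexed by $S'$, because $c'$ vanishes near $\Omega$.

For fixed $k$, replace $h_l$ by a Taylor polynomial of high degree. All moments and their derivatives converge as the degree grows, by dominated convergence after differentiating the Gaussian density. Letting $\delta\to0$ along a diagonal sequence gives

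$$e^{\xi^T\mu_l}p(\mu_{S'})\in\mathcal N_S(\Omega).$$

This holds for every $\xi$ in the open set $\Xi$, and $\mathcal N_S(\Omega)$ is a closed linear space. Differentiating repeatedly in $\xi$ shows that it contains $e^{\xi^T\mu_l}$ times any polynomial in $\mu_S$. These functions are dense, which completes the induction.

*Step 2: Simultaneous approximation.*

Start with all $f_{l,a}=0$, and treat the pairs with $S$ connected in order of nondecreasing $|S|$. To treat $(S,\mathbf a)$, use Step 1 to choose a sequence $h^k$ for the current error $c_{S,\mathbf a}-m_{S,\mathbf a}$. Add $h_l^k$ to $f_{l,a_l}$ for each $l\in S$. By (13), the new $m_{S,\mathbf a}$ converges to $c_{S,\mathbf a}$.

Consider an earlier pair $(U,\mathbf b)$. Its modified factors are indexed by $\{l\in U\cap S:b_l=a_l\}$. This is a proper subset of $S$, because $|U|\le|S|$ and the two pairs differ. By (13), the change in $m_{U,\mathbf b}$ tends to zero.

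Choosing $k$ large at each of the finitely many steps gives polynomials with the required accuracy. Finally, set each polynomial to zero outside a large ball. The resulting functions are bounded, and dominated convergence preserves the accuracy. ∎

## Appendix K: Proof of Theorem 5

(a) Fix $\theta$ and $\Sigma=\Sigma(\theta)$, and choose a cube $\Omega$ that contains $\mu(\theta)$. For bounded $h(x_S)$, put $m(\mu)=\mathbb E_{\mu,\Sigma}h$. The heat equation for the Gaussian density, as in Price's theorem [20], gives

$$\nabla_\theta\mathbb E_\theta h=\sum_i\frac{\partial m}{\partial\mu_i}\nabla\mu_i+\frac12\sum_{i,k}\frac{\partial^2m}{\partial\mu_i\partial\mu_k}\nabla\Sigma_{ik}.\tag{14}$$

Here $i$ and $k$ range over the scalar coordinates of $x_S$, and the derivatives of $m$ are evaluated at $\mu(\theta)$.

For connected $S$, every vector in $V_S$ equals the right side of (14) when $m$ is replaced by a suitable quadratic polynomial. Choose a system $v_{S,\mathbf a}\in V_S$ of rank $\Lambda$, and use the corresponding polynomials as targets in Lemma 6. By (14), the gradients of the resulting moments are arbitrarily close to the $v_{S,\mathbf a}$. They therefore have rank at least $\Lambda$.

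Lemma 1(a) and Lemma 3(a) give a design with $n=1$ and rank at least $\Lambda$. Theorem 1(a) gives equality.

(b) Necessity follows from Theorem 2(b).

Suppose $\Lambda=D$. For connected $S$, the space $V_S$ is the row space of the submatrix $H_S$ defined by $\mu_S=H_S\theta$. By Lemma 4, there are vectors $w_{S,\mathbf a}$ such that the vectors $H_S^Tw_{S,\mathbf a}$ span $\mathbb R^D$.

Apply Lemma 6 with targets $w_{S,\mathbf a}^T\mu_S$ on a cube that contains $HK$. As functions of $\theta$, the moments indexed by connected sets are then arbitrarily close in $C^1(K)$ to an injective linear map. Embeddings form an open set by Appendix G, so $m$ is an embedding. Lemma 1(a), Lemma 3(a) and the same openness give a design with $n=1$ for which $q$ is an embedding of $K$. ∎
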